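# On projective stochastic-gradient type methods at a fixed noise level: Minimax rates without a stopping rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the projective stochastic-gradient (pSGD) method of Rabelo, Saporito, Leitão and Madureira when the noise bound $\delta$ stays fixed and the number $N$ of equations grows. The equations are scalar, nonlinear and randomly sampled. They satisfy the weak tangential cone condition with any constant $\eta<1$.

Once its half-spaces are sharpened, pSGD converges in norm to the exact solution for every symmetric noise law that reaches $\pm\delta$, and it needs no early stopping. Suppose the noise comes within $t$ of each of its bounds with probability at least of order $t^\beta$; uniform noise has $\beta=1$. Then the classical stochastic error $\delta(D/N)^{1/2}$, with $D$ an effective dimension, is replaced by $\delta(D/N)^{1/\beta}$, without logarithmic factors. We prove this in weak norms for pSGD, and in the solution norm for an anchored variant. Neither iteration uses $\beta$ or the smoothness of the solution.

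For $\beta<2$ these rates are minimax optimal on a standard class of mildly ill-posed problems. On that class, SGD with *a priori* stepsizes is worse by a power of $N$, even when stopped by an oracle. A two-stage version gives the minimax rate for a coefficient identification problem in a 3D elliptic PDE.

**Keywords.** Ill-posed problems; Nonlinear equations; SGD method; Projective method; Bounded noise; Minimax rates.

**AMS Classification:** 65J20, 47J06, 62G20.

## 1 Introduction

The projective stepsize of [20] was introduced to make stochastic gradient descent (SGD) faster. In this article we show that it also improves the order of accuracy that can be reached from a given set of data.

### Problems under consideration

An element $x^\star$ of a Hilbert space $X$ is to be recovered from the scalar measurements

$$y_i^\delta=F_{s_i}(x^\star)+\xi_i,\qquad |\xi_i|\le\delta,\qquad i=0,\dots,N-1. \tag{1}$$

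Here $(F_s)_{s\in S}$ is a family of nonlinear functionals, and $s_i$ is, for instance, a sensor position or the input of a network. The pairs $(s_i,\xi_i)$ are independent copies of a pair $(s,\xi)$, and $s$ has law $\mu$. The points $s_i$ and the bound $\delta$ are known.

Regularization theory usually fixes $N$ and lets $\delta\to0$. In large scale applications the instrument often fixes $\delta$, and it is $N$ that can be increased. A quantizer with subtractive dither is a typical case: its error is uniform on $[-\delta,\delta]$, with $\delta$ known exactly.

Four lines of earlier work are relevant.

- **SGD type methods as $\delta\to0$.** Regularizing properties are proved in [9, 20, 5]. Order-optimal rates for a loping method are obtained in [10], under range invariance in the nonlinear case. Rates for adaptive stepsizes are left open there.
- **Statistical inverse problems.** Spectral methods [2] and early stopped SGD [8] attain the classical minimax rates, in which the stochastic error is of order $(D/N)^{1/2}$.
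- **Consistent reconstruction in $\mathbb R^d$.** For linear equations with uniform noise, the projection algorithm of Rangan and Goyal [21] has error $O(1/N)$ [18]. Bounds for all points that fit the data within $\delta$ are given in [19, 22], and a dimension dependent lower bound for Gaussian designs in [4]. These are the closest results to ours. Their upper bounds degenerate with the dimension and the conditioning, so they do not apply to ill-posed problems.
- **Regression with irregular errors.** For directly observed functions, noise with a sharp edge is known to allow faster rates [15, 11]. The estimators used there are local fits with a bandwidth.

### The rationale behind the results

A projective step is taken only when a residual exceeds $\delta$. Near $x^\star$ this happens only for equations whose noise is close to $\pm\delta$, and each such equation is an almost exact *one-sided* measurement. About $N(t/\delta)^\beta$ equations are exact up to $t$. If $D$ of them suffice to determine the solution, then the effective noise level is $t=\delta(D/N)^{1/\beta}$.

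The main technical result, Theorem 3.2, makes this count rigorous in infinite dimensions. It needs no small-ball condition on the design and loses no logarithm in $t$.

### Main results

Theorem 3.1 states that pSGD converges in mean square to $x^\star$ at fixed $\delta$, when $N$ and the number of steps tend to infinity in any manner.

Theorem 3.4 gives error bounds and step counts for arbitrary spectra. To illustrate them, let the singular values decay like $j^{-p}$, with an effective dimension of the matching order. Let $x^\star$ satisfy a source condition of order $\nu\le1/2$. Then the anchored iteration has error

$$O\big(N^{-2p\nu/(1+\beta p(1+2\nu))}\big),$$

and it keeps this accuracy however long it runs. For $\beta<2$, Theorem 4.1 shows that no estimator does better. It also shows that SGD with *a priori* stepsizes cannot beat the exponent obtained by setting $\beta=2$.

To our knowledge, these are the first such rates for an iterative method for ill-posed problems, even in the linear case.

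### Outline of the article

Section 2 contains the assumptions and the two iterations. Convergence and rates are proved in Section 3, and lower bounds in Section 4. Section 5 treats applications, and Section 6 states what remains open.

## 2 The methods under investigation

### 2.1 Main assumptions

The space $X$ is real and separable, $B_\rho(x_0)$ is a closed ball, and all maps are jointly measurable. We use the following assumptions.

**(A1)** Each $F_s$ is Fréchet differentiable near $B_\rho(x_0)$, and its gradient satisfies $\|g_s(x)\|\le C$ on $B_\rho(x_0)$.

**(A2)** The weak tangential cone condition (wTCC) holds with some $\eta\in[0,1)$. That is, for all $s$ and all $x,\bar x\in B_\rho(x_0)$,
$$|F_s(\bar x)-F_s(x)-\langle g_s(x),\bar x-x\rangle|\le\eta\,|F_s(\bar x)-F_s(x)|.$$

**(A3)** $\|x^\star-x_0\|\le\rho/4$.

**(A4)** The relaxation parameters form a fixed sequence $\theta_k\in[\theta,2-\theta]$, with $\theta\in(0,1]$.

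**(A5)** There are $\beta>0$ and $\kappa\in(0,1]$ such that, for both signs and all $t>0$,
$$\mathbb P(\delta\pm\xi\le t\mid s)\ \ge\ q(t):=\kappa\min\{1,t/\delta\}^\beta .$$

Assumption (A5) allows noise that is biased and depends on $s$. Uniform noise satisfies it with $\beta=1$ and $\kappa=1/2$.

By (A2), $\langle g_s(x),\bar x-x\rangle$ has the sign of $F_s(\bar x)-F_s(x)$, and

$$(1-\eta)|F_s(\bar x)-F_s(x)|\le|\langle g_s(x),\bar x-x\rangle|\le(1+\eta)|F_s(\bar x)-F_s(x)|. \tag{2}$$

We write $u_x(s):=F_s(x)-F_s(x^\star)$ and $a_s:=g_s(x^\star)$. The linearization at $x^\star$ is $A:X\to L^2(\mu)$, $Ah(s):=\langle a_s,h\rangle$, and $T:=A^*A$. For $\alpha>0$ put

$$\|h\|_\alpha^2:=\|Ah\|^2+\alpha\|h\|^2,\qquad D(\alpha):=\max\Big\{1,\ \sup_{s}\,\sup_{h\ne0}\frac{|Ah(s)|^2}{\|h\|_\alpha^2}\Big\}.$$

The number $D(\alpha)$ is the uniform version of the effective dimension used in kernel regression. The spectral theorem gives

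$$\|T^\gamma h\|\le\alpha^{\gamma-1/2}\|h\|_\alpha,\qquad 0\le\gamma\le1/2. \tag{3}$$

The parameter $\alpha$ appears only in the analysis. The letter $K$ denotes positive constants, which depend only on $\eta$ and $\theta$ unless stated otherwise.

### 2.2 The two iterations

Let $\tau(r):=\operatorname{sgn}(r)(|r|-\delta)_+$. The *violation* of equation $i$ at $x$ and the mean square violation are

$$v_i(x):=\tau\big(F_{s_i}(x)-y_i^\delta\big)=\tau\big(u_x(s_i)-\xi_i\big),\qquad V(x):=\frac1N\sum_i v_i(x)^2 .$$

For $|\xi|\le\delta$ the function $u\mapsto\tau(u-\xi)$ is nondecreasing and 1-Lipschitz. It vanishes at $0$, and its modulus is convex. Therefore

$$\tau(u-\xi)^2\le u\,\tau(u-\xi),\qquad |\tau(cu-\xi)|\le c\,|\tau(u-\xi)|\quad(0\le c\le1). \tag{4}$$

From (2) and (4) we obtain

$$v_i(x)\langle g_{s_i}(x),x-x^\star\rangle\ge(1-\eta)\,v_i(x)\,u_x(s_i)\ge(1-\eta)\,v_i(x)^2. \tag{5}$$

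Thus $g_{s_i}(x)\neq0$ whenever $v_i(x)\ne0$, and $x^\star$ belongs to

$$H_{i,x}:=\{x'\in X:\ v_i(x)\langle g_{s_i}(x),x-x'\rangle\ge(1-\eta)v_i(x)^2\}.$$

Let $(I_k)$ be independent uniform indices in $\{0,\dots,N-1\}$, independent of the data. We write $\mathbb E_I$ for the expectation over these indices only.

The **pSGD iteration** is the relaxed projection of $x_k$ onto $H_{I_k,x_k}$:

$$x_{k+1}=x_k-\theta_k(1-\eta)\frac{v}{\|g\|^2}\,g,\qquad v=v_{I_k}(x_k),\quad g=g_{s_{I_k}}(x_k). \tag{6}$$

Here and below, such quotients are read as zero when $v=0$.

The **anchored pSGD iteration** projects the initial guess instead:

$$x_{k+1}=P_{H_{I_k,x_k}\cap W_k}(x_0),\qquad W_k:=\{x':\langle x'-x_k,x_0-x_k\rangle\le0\}. \tag{7}$$

This device is due to Haugazeau [7]; see also [1]. A projection onto two half-spaces is explicit, so (7) costs only a few more inner products than (6).

**Remark 2.1** (Relation to earlier methods). For a scalar residual $r$, the step in [20] has the factor $(1-\eta)|r|-(1+\eta)\delta$, where (6) has $(1-\eta)(|r|-\delta)$. That step is taken only if $|r|>\frac{1+\eta}{1-\eta}\delta$. Hence it never leaves $x_0$ when $C\|x_0-x^\star\|\le2\eta\delta/(1-\eta)$, however large $N$ is. The sharper half-space is therefore necessary here. For linear equations with $\eta=0$ and $\theta_k=1$, (6) is the step of [21].

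We write $e_k:=x_k-x^\star$.

**Proposition 2.2.** *Let (A1)–(A4) hold. Both iterations are well defined and stay in $B_{\rho/2}(x_0)$. Let $v,g$ be as in (6), and let $u=u_{x_k}(s_{I_k})$.*

*(a) Iteration (6) satisfies*
$$\|e_k\|^2-\|e_{k+1}\|^2\ge\theta(1-\eta)^2\frac{vu}{\|g\|^2}\ge\theta(1-\eta)^2\frac{v^2}{C^2}.$$

*(b) For iteration (7), the numbers $G_k:=\|x^\star-x_0\|^2-\|x_k-x_0\|^2$ satisfy*
$$\|e_k\|^2\le G_k\le2\langle e_0,e_k\rangle,\qquad G_k-G_{k+1}\ge(1-\eta)^2\frac{v^2}{C^2}.$$

*Proof.* We argue by induction on $k$.

(a) Expand $\|e_{k+1}\|^2$ and use (5). The decrease is at least $\theta_k(2-\theta_k)(1-\eta)^2vu/\|g\|^2$. In particular, $\|e_{k+1}\|\le\rho/4$.

(b) We have $x^\star\in W_0=X$. If $x^\star\in W_k$, then $x_{k+1}$ is the projection of $x_0$ onto a closed convex set containing $x^\star$, so $x^\star\in W_{k+1}$. Every $x'\in W_k$ satisfies
$$\|x'-x_0\|^2\ge\|x_k-x_0\|^2+\|x'-x_k\|^2.$$
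The choice $x'=x^\star$ gives $G_k\ge\|e_k\|^2$ and $\|x_k-x_0\|\le\rho/4$. The choice $x'=x_{k+1}$ gives $G_k-G_{k+1}\ge\|x_{k+1}-x_k\|^2$. Since $x_{k+1}\in H_{I_k,x_k}$, we have $\|x_{k+1}-x_k\|\ge(1-\eta)|v|/C$. Finally, $G_k=2\langle e_0,e_k\rangle-\|e_k\|^2$. $\square$

## 3 Convergence analysis

### 3.1 Convergence at a fixed noise level

The first result needs neither a source condition nor (A5). Its proof adapts the symmetry argument of Bruck [3] and the convergence proof in [6].

**Theorem 3.1** (Convergence). *Let (A1)–(A4) hold and let $A$ be injective. Suppose that, for almost every $s$, the conditional law of $\xi$ is symmetric and has $\delta$ in its support. Then iteration (6) satisfies*
$$\mathbb E\|x_k-x^\star\|^2\to0\qquad\text{as }\min\{N,k\}\to\infty .$$

*Proof.* **Step 1: the gradients have comparable norms.** Let $x,x'\in B_{\rho/2}(x_0)$, $\|h\|=1$ and $\bar x=x+\rho h/2$. Using (2) first at $x$ and then at $x'$, we get
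$$\tfrac\rho2|\langle g_s(x),h\rangle|\le(1+\eta)\big(|F_s(\bar x)-F_s(x')|+|F_s(x)-F_s(x')|\big)\le\tfrac{5\rho}2\,\tfrac{1+\eta}{1-\eta}\|g_s(x')\|.$$
Hence $\|a_s\|/K\le\|g_s(x)\|\le K\|a_s\|$. Points $s$ with $a_s=0$ have $u_x(s)=0$ and produce no step. We omit them from the integrals below.

**Step 2: convergence with fresh data.** Suppose that every step uses a new independent copy of $(s,\xi)$. The function $\psi_s(u):=\mathbb E[\tau(u-\xi)\mid s]$ is odd, nondecreasing, and positive for $u>0$. Put
$$J(x):=\int\psi_s(u_x(s))\,u_x(s)\,\|a_s\|^{-2}\,d\mu(s).$$
Let $\Delta_l:=x_{l+1}-x_l$, and let $\bar\Delta_l$ be its conditional mean given the past. Proposition 2.2(a), (4) and Step 1 give
$$\mathbb E\|\Delta_l\|^2\le K\,\mathbb EJ(x_l),\qquad \Sigma_j:=\sum_{l\ge j}\mathbb EJ(x_l)<\infty .$$

In particular, $J(x_n)\to0$ almost surely. For $\varepsilon>0$ we have
$$J(x)\ge\varepsilon C^{-2}\int_{|u_x|>\varepsilon}\psi_s(\varepsilon)\,d\mu.$$
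So $u_{x_n}\to0$ in $\mu$-measure and, being bounded, in $L^2(\mu)$. By (2), $Ae_n\to0$. Since $A$ is injective and $(e_n)$ is bounded, $e_n\rightharpoonup0$ almost surely.

Let $x\in B_{\rho/2}(x_0)$. Splitting $x-x^\star$ at $x_l$ and using (2) gives
$$|\langle g_s(x_l),x-x^\star\rangle|\le2|u_x(s)|+4|u_{x_l}(s)|.$$
An odd nondecreasing function satisfies $|\psi(u)u'|\le\psi(u)u+\psi(u')u'$. Consequently
$$|\langle\bar\Delta_l,x-x^\star\rangle|\le K\big(J(x_l)+J(x)\big).$$
This holds for all such $x$ simultaneously, so we may take $x=x_n$ with $n>l$.

For $j<n$ write $e_n=e_j+\sum_{l=j}^{n-1}\bar\Delta_l+M$. The term $M$ is a sum of martingale differences, so $\mathbb E\|M\|^2\le K\Sigma_j$. Taking the inner product with $e_n$, we find
$$\mathbb E\|e_n\|^2\le\mathbb E\langle e_j,e_n\rangle+K\Sigma_j+Kn\,\mathbb EJ(x_n)+K\rho\,\Sigma_j^{1/2}.$$
As $\Sigma_0<\infty$, we have $n\,\mathbb EJ(x_n)\to0$ along a subsequence. Let $n\to\infty$ along it, and then let $j\to\infty$. Since $\mathbb E\|e_n\|^2$ is monotone, it tends to zero.

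**Step 3: finitely many equations.** Denote the errors in Step 2 by $e_j^\infty$. The indices $I_0,\dots,I_{j-1}$ are distinct with probability at least $1-j^2/N$. Conditionally on this event, $e_j$ has the law of $e_j^\infty$. By monotonicity, for $k\ge j$,
$$\mathbb E\|e_k\|^2\le\mathbb E\|e_j^\infty\|^2+\rho^2j^2/N.$$
Choose first $j$ and then $N$ large. $\square$

### 3.2 A one-sided sampling inequality

Set $K_\beta:=6912\big((1-2^{-\beta})^{-2}+25\big)$. Fix $\alpha>0$, $z\ge1$ and $D\ge D(\alpha)$ such that

$$\kappa N\ge K_\beta\,zD\log^2(eD),\qquad\text{and put}\qquad t:=\delta\Big(\frac{K_\beta\,zD}{\kappa N}\Big)^{1/\beta}. \tag{8}$$

Then $t\le\delta$ and $Nq(t)=K_\beta zD$.

**Theorem 3.2** (Sampling inequality). *Let (A1), (A3), (A5) and (8) hold. With probability at least $1-e^{-z}$, all $h\in X$ satisfy*

$$\|Ah\|^2\le\alpha\|h\|^2+625\,t^2+\frac{R(h)}D,\qquad R(h):=\sum_i\tau\big(Ah(s_i)-\xi_i\big)^2. \tag{9}$$

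We first treat a single level. The proof uses Gaussian smoothing and a change of measure, as in the PAC-Bayesian bounds of [12, 17].

**Lemma 3.3.** *Fix $t',z'>0$ and $\varepsilon\in(0,1)$. Let $n_{t'}(h)$ be the number of indices with $|\tau(Ah(s_i)-\xi_i)|>t'$. With probability at least $1-2e^{-z'}$, all $h\in X$ satisfy*
$$\mu(|Ah|>3t')\le16\varepsilon+\frac4{Nq(t')}\Big[n_{t'}(h)+2D\log(1/\varepsilon)\frac{\|h\|_\alpha^2}{t'^2}+2z'\Big].$$

*Proof.* Write $q=q(t')$. Use coordinates with respect to an orthonormal basis of $(X,\|\cdot\|_\alpha)$. Then $Ah(s)=h\cdot\phi(s)$, where $\|\phi(s)\|_{\ell^2}^2\le D$.

Let $\pi_h$ be the law of a sequence $w$ of independent normal variables with means $h_l$ and common variance $t'^2/(2D\log(1/\varepsilon))$. Define $w\cdot\phi(s)$ as the upper limit of the partial sums. Under $\pi_h$ it is normal with mean $Ah(s)$, and it exceeds this mean by more than $t'$ with probability at most $\varepsilon$. The Kullback–Leibler divergence is
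$$\mathrm{KL}(\pi_h\|\pi_0)=D\log(1/\varepsilon)\,\|h\|_\alpha^2/t'^2 .$$

By (A5), the weights
$$m_i:=\frac{q\,\mathbf 1\{\delta+\xi_i\le t'\}}{\mathbb P(\delta+\xi_i\le t'\mid s_i)}$$
lie in $[0,1]$ and satisfy $\mathbb E[m_i\mid s_i]=q$. Put
$$Z_i(w):=m_i\big(\mathbf 1\{w\cdot\phi(s_i)>3t'\}-\varepsilon\big),\qquad P(w):=\mu(w\cdot\phi>3t').$$
Convexity gives $e^{-mY}\le1-m+me^{-Y}$ for $m\in[0,1]$. Hence, for fixed $w$,
$$\mathbb Ee^{-Z_i(w)}\le1-q+qe^{\varepsilon}\big(1-(1-e^{-1})P(w)\big)\le\exp\big(2q\varepsilon-qP(w)/2\big).$$
So the bounded function $f(w):=Nq(P(w)/2-2\varepsilon)-\sum_iZ_i(w)$ satisfies $\mathbb E\int e^f d\pi_0\le1$. By Markov's inequality, $\int e^fd\pi_0\le e^{z'}$ with probability at least $1-e^{-z'}$. On this event Jensen's inequality yields
$$\int f\,d\pi_h\le\mathrm{KL}(\pi_h\|\pi_0)+z'\qquad\text{for all }h .$$

By symmetry of the normal law, $\int P\,d\pi_h\ge\frac12\mu(Ah>3t')$. By the tail bound above, $\int Z_i\,d\pi_h\le m_i\mathbf 1\{Ah(s_i)>2t'\}$. If the last expression is positive, then $\tau(Ah(s_i)-\xi_i)>t'$. Therefore
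$$\mu(Ah>3t')\le8\varepsilon+\frac4{Nq}\Big[\#\{i:\tau(Ah(s_i)-\xi_i)>t'\}+\mathrm{KL}(\pi_h\|\pi_0)+z'\Big].$$
Apply the same argument to $(-h,-\xi)$ and add the two inequalities. $\square$

*Proof (of Theorem 3.2).* For $j\ge0$ apply Lemma 3.3 with
$$t_j=2^jt,\qquad\varepsilon_j=8^{-j-1},\qquad z_j=z+(j+2)\log2 .$$
All these applications succeed together with probability at least $1-e^{-z}$. Note that $\log(1/\varepsilon_j)\le3(j+1)$ and $z_j\le3z(j+1)$.

Let $r:=25t$, and suppose first that $\|h\|_\alpha=r$. Then $|Ah|\le\sqrt D\,r$, so
$$\|Ah\|^2\le9t^2+36\sum_{j\in\mathcal J}t_j^2\,\mu(|Ah|>3t_j),\qquad\mathcal J:=\{j\ge0:\ 3t_j\le\sqrt D\,r\}.$$
For $j\in\mathcal J$ we have $t_j^2\le Dr^2$ and $j+1\le5\log(eD)$. Moreover, $\sum_jt_j^2\varepsilon_j=t^2/4$ and $\sum_jt_j^2n_{t_j}(h)\le\frac43R(h)$. The lemma thus gives
$$\|Ah\|^2\le153\,t^2+\frac{192\,R(h)}{Nq(t)}+1728\,zD\,r^2\sum_{j\in\mathcal J}\frac{j+1}{Nq(t_j)} .$$

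The first term is at most $r^2/4$. For the last term we use
$$\frac1{q(t_j)}\le\frac{2^{-j\beta}}{q(t)}+\frac1\kappa .$$
This expresses that higher levels are detected by more equations, and it is the reason why no logarithm enters $t$. By (8), the last term is at most
$$1728\,r^2\big((1-2^{-\beta})^{-2}+25\big)/K_\beta=r^2/4.$$
Since $r^2=\|Ah\|^2+\alpha\|h\|^2$ and $Nq(t)\ge384D$, we conclude that
$$\|Ah\|^2\le\alpha\|h\|^2+R(h)/D.$$

If $\|h\|_\alpha>r$, apply this to $ch$ with $c=r/\|h\|_\alpha$, and use $R(ch)\le c^2R(h)$, which follows from (4). If $\|h\|_\alpha<r$, then $\|Ah\|^2\le625t^2$. $\square$

### 3.3 Convergence rates

**Theorem 3.4** (Error bounds without a stopping rule). *Let (A1)–(A5) and (8) hold, and put $k_\alpha:=C^2N/(\alpha D)$. With probability at least $1-e^{-z}$ over the data, the following statements hold for all $k\ge1$.*

*(a) If $\|x^\star-x_0\|\le\omega$ and $0\le\gamma\le1/2$, then iteration (6) satisfies*
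$$\frac1k\sum_{j<k}\mathbb E_I\|T^\gamma e_j\|^2\le K\alpha^{2\gamma}\Big[\omega^2\Big(1+\frac{k_\alpha}k\Big)+\frac{t^2}\alpha\Big].$$
*Moreover, for almost every index sequence,*
$$\limsup_{n\to\infty}\|T^\gamma e_n\|^2\le K\alpha^{2\gamma}\Big[\omega^2+\frac{t^2}\alpha\Big].$$

*(b) If $x^\star-x_0=T^\nu w$ with $\|w\|\le\omega$ and $0<\nu\le1/2$, then iteration (7) satisfies*
$$\mathbb E_I\sup_{n\ge k}\|x_n-x^\star\|^2\le K\Big[\omega^2\alpha^{2\nu}\Big(1+\frac{k_\alpha}k\Big)+\frac{t^2}\alpha\Big].$$

*Proof.* We work on the event of Theorem 3.2 and may assume $\omega>0$. Let $x\in B_\rho(x_0)$ and $h=(x-x^\star)/2$. By (2), $Ah(s_i)=c_iu_x(s_i)$ with $c_i\in[0,1]$. Then (4) gives $R(h)\le NV(x)$, and (9) yields

$$\|x-x^\star\|_\alpha^2\le2\alpha\|x-x^\star\|^2+2500\,t^2+4NV(x)/D. \tag{10}$$

(a) Proposition 2.2(a) gives $\|e_j\|\le\omega$ and $\sum_j\mathbb E_IV(x_j)\le KC^2\omega^2$. In particular, $V(x_j)\to0$ almost surely. Both claims now follow from (10) and (3).

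(b) Put $\Lambda:=\omega^2\alpha^{2\nu}$. By Proposition 2.2(b) and (3),
$$G_k\le2\omega\|T^\nu e_k\|\le2\sqrt{\Lambda/\alpha}\,\|e_k\|_\alpha .$$
Square this and insert (10). Using $\|e_k\|^2\le G_k$ and $8\Lambda G_k\le\frac12G_k^2+32\Lambda^2$, we obtain
$$G_k^2\le G_*^2+\frac{32\Lambda N}{\alpha D}V(x_k),\qquad G_*^2:=64\Lambda^2+20000\,\frac{\Lambda t^2}\alpha .$$

By Proposition 2.2(b), the conditional mean of $G_k-G_{k+1}$ is at least $(1-\eta)^2V(x_k)/C^2$. It is therefore at least
$$c\,(G_k-G_*)_+^2,\qquad c:=\frac{(1-\eta)^2}{32\Lambda k_\alpha}.$$
By Jensen's inequality, $d_k:=\mathbb E_IG_k-G_*$ satisfies $d_{k+1}\le d_k-c(d_k)_+^2$. If $d_k>0$, then $1/d_{j+1}\ge1/d_j+c$ for all $j<k$. In every case $d_k\le1/(ck)$.

The claim follows, because $G_*\le K(\Lambda+t^2/\alpha)$ and $\|e_n\|^2\le G_n\le G_k$ for $n\ge k$. $\square$

The iterations do not depend on $\alpha$, so we may choose it in the most favourable way. For $p>0$ define

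$$r_N(\beta):=N^{-\frac{2p(\nu+\gamma)}{1+\beta p(1+2\nu)}}. \tag{11}$$

**Corollary 3.5.** *Let (A1)–(A5) hold, and let $D(\alpha)\le D_0\,\alpha^{-1/(2p)}$ for $\alpha\le1$. Set $\nu=0$ in case (a) and $\gamma=0$ in case (b), and put $m:=N^{1/(1+\beta p(1+2\nu))}$. Fix $z\ge1$. For large $N$, with probability at least $1-e^{-z}$, the left-hand sides in Theorem 3.4 are $O(r_N(\beta)^2)$, uniformly in $k\ge Nm^{2p-1}$.*

*Proof.* Take $\alpha=m^{-2p}$ and $D=D_0m$. Condition (8) holds for large $N$. Furthermore, $k_\alpha\asymp Nm^{2p-1}$ and $t^2/\alpha\asymp(m/N)^{2/\beta}m^{2p}=\alpha^{2\nu}$. Finally, $\alpha^{\nu+\gamma}=r_N(\beta)$. $\square$

**Remark 3.6** (Inexact or unknown noise bound).

- Suppose that $|\xi|\le\delta'<\delta$ and that (A5) holds for $\delta'$. Then it holds for $\delta$ at all levels above $2(\delta-\delta')$, with $2^{-\beta}\kappa$ in place of $\kappa$. The proof of Theorem 3.2 uses (A5) only at levels at least $t$, and it allows $t$ to be increased. So Theorem 3.4 remains valid with this smaller $\kappa$ and with $t$ replaced by $\max\{t,2(\delta-\delta')\}$.
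- Any minimizer $\hat x$ of $\max_i|F_{s_i}(x)-y_i^\delta|$ over $B_\rho(x_0)$ has $V(\hat x)=0$. By (10) it satisfies $\|\hat x-x^\star\|^2_\alpha\le K(\alpha\rho^2+t^2)$, and its definition does not involve $\delta$.

## 4 Optimality and comparison with a priori stepsizes

In this section $F_s(x)=\langle a_s,x\rangle$ with $\|a_s\|\le C$, and $x_0=0$. The radius $\rho$ can be taken arbitrarily large. The noise is independent of $s$, and $\xi/\delta$ has density

$$f_\beta(y)=c_\beta(1-y^2)^{\beta-1}\ \text{ on }(-1,1),\qquad0<\beta<2. \tag{12}$$

This law satisfies (A5), and it is uniform for $\beta=1$. Let $\mathcal M_\nu:=\{T^\nu w:\|w\|\le\omega\}$. From now on $K$ may depend on all fixed parameters, but not on $N$.

An estimator is called *affine* if it is affine in $(y_i^\delta)$ once the points $s_i$ and its internal randomness are fixed. Every iterate of SGD with stepsizes chosen independently of $(y_i^\delta)$ is affine, also with averaging or momentum. So are the Landweber iterates and the Tikhonov approximations.

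**Theorem 4.1** (Lower bounds). *Let the singular values of $A$ satisfy $\sigma_j\asymp j^{-p}$. Let $\nu,\gamma\in[0,1/2]$ and let $N$ be large.*

*(a) For every estimator $\hat x$ there is $x^\star\in\mathcal M_\nu$ such that*
$$\mathbb P\big(\|T^\gamma(\hat x-x^\star)\|\ge r_N(\beta)/K\big)\ge1/4.$$

*(b) Let $\hat x_1,\dots,\hat x_L$ be affine estimators, with $\log L\le N^{1/(1+2p(1+2\nu))}/K$. There is $x^\star\in\mathcal M_\nu$ such that*
$$\mathbb P\big(\min_{k\le L}\|T^\gamma(\hat x_k-x^\star)\|\ge r_N(2)/K\big)\ge1/2.$$

Suppose that also $D(\alpha)=O(\alpha^{-1/(2p)})$. Then part (a) shows that the rates of Corollary 3.5 are minimax optimal. For $\nu+\gamma>0$ the ratio $r_N(2)/r_N(\beta)$ is a positive power of $N$. By part (b), *a priori* stepsizes lose this factor even if an oracle picks the best of superpolynomially many iterates.

The proof rests on two lemmas. The first is proved in Appendix A.

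**Lemma 4.2.** *For each $r>0$ there is a probability density $\bar f_r$ on $\mathbb R$ such that, for all $u\in\mathbb R$,*
$$\mathrm{KL}\big(f_\beta(\cdot-u)\,\|\,\bar f_r\big)\le Kr^\beta(1+|u|/r)^3,$$
*where $K$ depends only on $\beta$.*

**Lemma 4.3.** *Let $\phi_1,\dots,\phi_m$ be orthonormal in $L^2(\mu)$, and let $b$ be uniform on $\{\pm1\}^m$. Suppose that we observe $s_i$ and $y_i=u_b(s_i)+\xi_i$, where $u_b:=\frac r{\sqrt m}\sum_jb_j\phi_j$.*

*(a) If $r\le\delta(m/N)^{1/\beta}/K$, with $K$ depending only on $\beta$, then every estimator $\hat b\in\mathbb R^m$ satisfies $\mathbb P(|\hat b-b|^2\ge m/8)\ge1/4$.*

*(b) If $r\le\delta(m/8N)^{1/2}$, $m$ is large and $L\le e^{m/2000}$, then any $L$ affine estimators satisfy $\mathbb P(\min_k|\hat b_k-b|^2\ge m/50)\ge1/2$.*

*Proof.* By scaling we may take $\delta=1$.

(a) Put $r_s^2:=\frac{r^2}m\sum_j\phi_j(s)^2$. Then $\int r_s^\beta\,d\mu\le r^\beta$ and $\mathbb E_b\,u_b(s)^4\le3r_s^4$.

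The mutual information $\mathcal I$ between $b$ and the data is at most the mean divergence of the law of the data from any fixed law. Choose the product law under which $s\sim\mu$ and $y$ has conditional density $\bar f_{r_s}$, with $\bar f_0:=f_\beta$. Lemma 4.2 gives $\mathcal I\le KNr^\beta$. This is at most $m/32$ if the constant in the hypothesis is large enough.

The signs $b_j$ are independent, so their individual informations $\mathcal I_j$ sum to at most $\mathcal I$. By Pinsker's inequality, any guess of $b_j$ is wrong with probability at least $\frac12-\sqrt{\mathcal I_j/2}$. So the expected fraction of wrong signs in $\hat b$ is at least $3/8$. Hence this fraction is at least $1/8$ with probability at least $1/4$. Each wrong sign contributes at least $1$ to $|\hat b-b|^2$.

(b) Write $y=\Phi b+\xi$, where $\Phi_{ij}=r\phi_j(s_i)/\sqrt m$. Since $\mathbb E\operatorname{tr}\Phi^\top\Phi=Nr^2\le m/8$, the trace is at most $m/2$ with probability at least $3/4$. Fix such a design and the internal randomness. Then $|\Phi h|\le|h|$ on a subspace $U\subset\mathbb R^m$ of dimension at least $m/2$.

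For $\hat b=Qy+d$ we have $\hat b-b=M\zeta+d$, where
$$\zeta=(b,\xi),\qquad M(b,\xi):=Q(\Phi b+\xi)-b.$$
For $h\in U$ the vector $(h,-\Phi h)$ has norm at most $\sqrt2|h|$, and $M$ maps it to $-h$. So $M$ has at least $m/2$ singular values that are at least $1/\sqrt2$. It follows that
$$\sqrt2\,|\hat b-b|\ge f(\zeta):=|\Pi\zeta+d'|$$
for some vector $d'$ and some orthogonal projection $\Pi$ of rank at least $m/2$.

The coordinates of $\zeta$ are independent and lie in $[-1,1]$. Their variances are at least $1/(2\beta+1)\ge1/5$, so $\mathbb Ef^2\ge m/10$. The function $f$ is convex and 1-Lipschitz. Talagrand's inequality [13, Corollary 4.10] therefore gives
$$\mathbb P(|f-\operatorname{med}f|\ge\lambda)\le4e^{-\lambda^2/16}.$$
Integrating, we get $\mathbb E(f-\operatorname{med}f)^2\le64$. Hence $\operatorname{med}f\ge\sqrt{m/10}-8\ge0.3\sqrt m$ for large $m$, and
$$\mathbb P(f\le0.2\sqrt m)\le4e^{-m/1600}.$$
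A union bound over the $L$ estimators finishes the proof. $\square$

*Proof (of Theorem 4.1).* Let $(\sigma_j,\chi_j,\phi_j)$ be a singular system, with $A\chi_j=\sigma_j\phi_j$. Put
$$x_b:=\frac r{\sqrt m}\sum_{j=1}^mb_j\,\sigma_{m+j}^{-1}\chi_{m+j}.$$
This element lies in $\mathcal M_\nu$ if $r\le\omega\sigma_{2m}^{1+2\nu}$. Given $\hat x$, define $\hat b_j:=\sqrt m\,\sigma_{m+j}\langle\hat x,\chi_{m+j}\rangle/r$. This estimator is affine if $\hat x$ is, and
$$\|T^\gamma(\hat x-x_b)\|^2\ge r^2\sigma_m^{4\gamma-2}\,|\hat b-b|^2/m.$$

For (a), take $m=\lceil N^{1/(1+\beta p(1+2\nu))}\rceil$ and $r=m^{-p(1+2\nu)}/K$ with $K$ large. Lemma 4.3(a) applies, and $r\sigma_m^{2\gamma-1}\asymp r_N(\beta)$. The probability bound holds on average over $b$, hence for at least one $b$.

For (b), make the same choices with $2$ in place of $\beta$ and use Lemma 4.3(b). $\square$

## 5 Applications

### 5.1 Single neurons and nonlinear deconvolution

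Let $F_s(x)=\Gamma(\langle k_s,x\rangle)$ with $\|k_s\|$ bounded. Assume that $0<\sup\Gamma'<2\inf\Gamma'$ on the relevant interval. By the mean value theorem, (A2) holds with $\eta=\sup\Gamma'/\inf\Gamma'-1$.

This covers the network of [20, Section 4.1] when its pre-activations stay in a compact subset of $(-3,3)$. There $X$ is finite dimensional. If $T$ is invertible, then $D(\alpha)$ is bounded, and we may take $\alpha=t^2/\omega^2$. Theorem 3.4(a) gives a limiting parameter error $O(N^{-1/\beta})$.

Next let $X=L^2(\mathbb T^d)$, let $\mu$ be uniform on the torus, and let $\langle k_s,x\rangle=(k*x)(s)$. Assume that $|\hat k(n)|\asymp(1+|n|)^{-a}$ with $a>d/2$. Then $\|Ah\|\asymp\|h\|_{H^{-a}}$. By interpolation, the range of $T^\nu$ is $H^{2a\nu}$ for $\nu\le1/2$. The Cauchy–Schwarz inequality gives, for $\alpha\le1$,
$$D(\alpha)\le K\sum_n\frac{|\hat k(n)|^2}{|\hat k(n)|^2+\alpha}\le K\alpha^{-d/(2a)}.$$
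So $p=a/d$. For $x^\star-x_0\in H^\ell$ with $0<\ell\le a$, iteration (7) has $L^2$ error
$$O\big(N^{-\ell/(d+\beta(\ell+a))}\big).$$
For linear $\Gamma$, all hypotheses of Corollary 3.5 and Theorem 4.1 on the operator hold together.

### 5.2 Operators with values in a function space

In PDE problems the wTCC is usually known only for the whole operator $F:x\mapsto(F_s(x))_{s\in S}$, in the norm of $L^2(\mu)$. A two-stage scheme handles this case. Assume that $F(x^\star)$ belongs to a separable Hilbert space $\mathcal H$ of functions on $S$ with uniformly bounded point evaluations.

*Stage 1.* Apply (6) in $\mathcal H$, starting from $0$, to the linear equations $h(s_i)=y_i^\delta$. Let $\hat y$ be the mean of the first $k$ iterates. By convexity, Theorem 3.4(a) with $\gamma=1/2$ bounds the mean square of
$$\varepsilon:=\|\hat y-F(x^\star)\|_{L^2(\mu)}.$$

*Stage 2.* With $d_j:=F(x_j)-\hat y$, compute
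$$x_{j+1}=P_{B_\rho(x_0)}\Big(x_j-\frac\rho{C\sqrt n}\,\frac{F'(x_j)^*d_j}{\|d_j\|}\Big),\qquad j<n,$$
stopping if $d_j=0$. Return the iterate $\hat x$ with the smallest $\|d_j\|$. This stage does not use $\varepsilon$.

**Proposition 5.1.** *Let $x^\star\in B_\rho(x_0)$. Suppose that on this ball $F$ satisfies $\|F'\|\le C$ and the wTCC in $L^2(\mu)$ with some $\eta<1$. Then*
$$\|F(\hat x)-F(x^\star)\|\le\frac{2\varepsilon+C\rho/\sqrt n}{1-\eta}.$$

*Proof.* The claim is clear if some $d_j=0$. Otherwise, as in [20, Lemma 3.6], the wTCC gives $\|F'(x_j)e_j-d_j\|\le\eta\|d_j\|+(1+\eta)\varepsilon$. Hence
$$\|e_{j+1}\|^2\le\|e_j\|^2-\frac{2\rho}{C\sqrt n}\big((1-\eta)\|d_j\|-(1+\eta)\varepsilon\big)+\frac{\rho^2}n.$$
Summation yields $(1-\eta)\min_j\|d_j\|\le(1+\eta)\varepsilon+C\rho/\sqrt n$. The triangle inequality completes the proof. $\square$

### 5.3 Parameter identification in a 3D elliptic PDE

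We consider the equation of [20, Section 4.3],
$$-\Delta u+cu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,$$
here on a smooth bounded domain $\Omega\subset\mathbb R^3$ and with $0<f\in C^\infty(\bar\Omega)$. Let $F(c):=u$, observed at uniformly distributed points. Take $X=H^\ell(\Omega)$ with an integer $\ell\ge2$, and $c_0\equiv1$. Let $\Omega'$ be a nonempty open set with compact closure in $\Omega$.

**Corollary 5.2.** *Let $\rho$ be small, $c^\star\in B_\rho(c_0)$, and let (A5) hold. Let $k$ and $n$ exceed a suitable power of $N$. Then, for large $N$ and with any prescribed probability less than one, the two-stage scheme satisfies*
$$\|\hat c-c^\star\|_{L^2(\Omega')}\le KN^{-\ell/(3+\beta(\ell+2))}.$$
*For the noise (12), no estimator has a better order uniformly on $B_\rho(c_0)$.*

*Proof.* For small $\rho$ we have $1/2\le c\le3/2$ on the ball. The remainder $w=F(\bar c)-F(c)-F'(c)(\bar c-c)$ vanishes on $\partial\Omega$ and solves
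$$(-\Delta+c)w=-(\bar c-c)\big(F(\bar c)-F(c)\big).$$
So $\|w\|\le2\|\bar c-c\|_\infty\|F(\bar c)-F(c)\|$, and the wTCC holds for small $\rho$ (cf. [6]).

Since $H^j(\Omega)$ is an algebra for $j\ge2$, elliptic regularity shows that $F(B_\rho(c_0))$ is bounded in $\mathcal H:=H^{\ell+2}(\Omega)$. By the Gagliardo–Nirenberg inequality, point evaluation on $\mathcal H$ has $D(\alpha)\le K\alpha^{-1/(2p)}$ for $\alpha\le1$, with $p=(\ell+2)/3$. Corollary 3.5, Markov's inequality and Proposition 5.1 now give
$$\|\hat u-u^\star\|_{L^2}\le KN^{-p/(1+\beta p)},\qquad\hat u:=F(\hat c),\quad u^\star:=F(c^\star).$$

Next,
$$(\hat c-c^\star)u^\star=\Delta(\hat u-u^\star)-\hat c\,(\hat u-u^\star).$$
The maximum principle gives $u^\star\ge1/K$ on $\Omega'$, and interpolation gives $\|\hat u-u^\star\|_{H^2}\le K\|\hat u-u^\star\|_{L^2}^{\ell/(\ell+2)}$. This proves the upper bound.

For the lower bound take $m=\lceil N^{1/(1+\beta p)}\rceil$ and $r=m^{-p}/K$ with $K$ large. Let $\phi_1,\dots,\phi_m$ be normalized translates of a rescaled smooth bump, with disjoint supports in $\Omega'$ of diameter $\asymp m^{-1/3}$. With $u_b$ as in Lemma 4.3, set
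$$c_b:=1+\frac{\Delta u_b-u_b}{F(c_0)+u_b}.$$
The norm $\|u_b\|_{C^{\ell+2}}$ is small, uniformly in $m$. Hence $c_b\in B_\rho(c_0)$ and $F(c_b)=F(c_0)+u_b$.

On the $j$-th support $c_b$ depends only on $b_j$, and the two possibilities have squared $L^2$ distance at least $m^{-2\ell/3-1}/K$. Given an estimator $\hat c$, let $\hat b_j\in\{\pm1\}$ indicate the nearer possibility. Lemma 4.3(a) then yields $\|\hat c-c_b\|_{L^2(\Omega')}\ge m^{-\ell/3}/K$ with probability at least $1/4$. $\square$

For $\ell=2$ and uniform noise the rate is $N^{-2/7}$. The value $\beta=2$ gives $N^{-2/11}$, the order obtained for Gaussian noise in the closely related setting of [16].

## 6 Conclusions

For bounded noise that reaches its bounds, projective stochastic-gradient iterations converge at a fixed noise level, and running them longer does not spoil the error bounds (Theorems 3.1 and 3.4). For $\beta<2$ they attain the minimax order without tuning, while SGD with *a priori* stepsizes does not (Theorem 4.1). This gives a proven advantage to the projective stepsizes of [14, 20].

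The advantage requires a noise bound that is sharp up to the effective level $t$ (Remark 3.6). Rates in the norm of $X$ are proved only for the anchored iteration, and only for $\nu\le1/2$. For iteration (6) we prove norm convergence and optimal rates in weaker norms; its exact rate in the norm of $X$ remains open. No attempt was made to optimize the constants.

## A Appendix: Proof of Lemma 4.2

Let $\xi$ have density $f_\beta$. Then $d:=1-|\xi|$ has density at most $Kd^{\beta-1}$ on $(0,1)$. Define
$$\varphi(y):=(1-\beta)\log\max\{1-y^2,r\}+\frac{(|y|-1)_+}r,\qquad\tilde f:=c_\beta e^{-\varphi},\qquad\bar f_r:=\tilde f\Big/\!\int\tilde f .$$
The divergence in question equals
$$\log\int\tilde f\ +\ \mathbb E\log\frac{f_\beta(\xi)}{\tilde f(\xi)}\ +\ \mathbb E\big[\varphi(\xi+u)-\varphi(\xi)\big].$$
We estimate the three terms in turn.

(i) We have $\tilde f=f_\beta$ where $1-y^2\ge r$. At all other points $|y|>1-r$ and $\tilde f(y)=c_\beta r^{\beta-1}e^{-(|y|-1)_+/r}$. Thus $\int\tilde f\le1+4c_\beta r^\beta$.

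(ii) Since $|1-\beta|\le1$ and $d\le1-\xi^2$, the second term is at most $\mathbb E\log_+(r/d)\le Kr^\beta$.

(iii) Put $r':=2(|u|+r)$. The function $\varphi$ is $(2/r)$-Lipschitz. So the event $\{d\le r'\}$ contributes at most $Kr'^\beta|u|/r$.

On the event $\{d>r'\}$, every $y$ between $\xi$ and $\xi+u$ satisfies $1-y^2\ge d/2>r$. At such points $|\varphi''(y)|\le4(1-y^2)^{-2}\le16d^{-2}$. Hence
$$\varphi(\xi+u)-\varphi(\xi)\le u\varphi'(\xi)+8u^2d^{-2}.$$
The linear term has mean zero on this event, by symmetry. Since $\beta<2$, the quadratic term contributes at most $Ku^2r'^{\beta-2}\le Kr'^\beta$.

The sum of the three terms is at most $Kr'^\beta(1+|u|/r)\le Kr^\beta(1+|u|/r)^3$. $\square$
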